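# Asymptotically Optimal Approximations for the Metric Travelling Car Renter Problem with One or Two Visits per City

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Travelling Car Renter Problem (CaRS), a tourist covers $n$ cities along a Hamiltonian cycle and may rent each of $r$ cars at most once. Every car has its own driving costs, and a fee that depends on where it is picked up and returned. We assume that the driving costs of each car are symmetric and satisfy the triangle inequality. For arbitrary non-negative fees, we give a deterministic $O(r)$-approximation whose running time is $2^{O(r\log r)}$ times a polynomial. Unless P = NP, the factor must be $\Omega(r)$, and no finite factor is attainable in polynomial time if $r$ is part of the input or if three cars have asymmetric costs.

When the fee is a fixed number and cars may be rented repeatedly, we give a polynomial-time algorithm for any number of cars. Its route visits every city at most twice and costs $O(\min\{r,\log n\})$ times the best Hamiltonian route. The number of visits and each of the two orders of growth are optimal unless P = NP. Finally, if rentals are unlimited and the fee is a metric, two cars already rule out a factor $O(\log^{2-\varepsilon}n)$, unless NP has quasi-polynomial Las Vegas algorithms.

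**Keywords and phrases** Approximation Algorithm, Travelling Car Renter Problem, Parameterized Approximation, Degree Bounds

## 1 Introduction

A traveller who plans a long trip by road can often save money by changing cars along the way. Different vehicles are cheap on different roads, but a rental company charges for bringing back a car left in another city. Goldbarg et al. [9] modelled this trade-off as a generalization of the Travelling Salesman Problem (TSP).

An instance has a set $V$ of $n\ge3$ cities and cars $1,\dots,r$. Car $i$ has driving costs $d_i:V\times V\to\mathbb{Q}_{\ge0}$ and return fees $f_i:V\times V\to\mathbb{Q}_{\ge0}$. A *route* is a closed walk in the complete graph on $V$ that contains every city. It is divided into consecutive *legs* $P_1,\dots,P_s$, each with at least one edge, which are driven with cars $i_1,\dots,i_s$. The first city $u_j$ of $P_j$ is its *pickup*, and we put $u_{s+1}=u_1$. The route costs

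$$\sum_{j=1}^{s}\bigl(d_{i_j}(P_j)+f_{i_j}(u_j,u_{j+1})\bigr),$$

where $d(H)$ denotes the total $d$-cost of the edges of $H$. The number of *visits* to a city is half its degree in the route. A route is *Hamiltonian* if it visits every city once.

The *Travelling Car Renter Problem* (CaRS) asks for a cheapest Hamiltonian route that rents no car twice. Unless we say otherwise, each $d_i$ is *metric*: it is symmetric, vanishes on the diagonal and satisfies the triangle inequality. Distinct cities may be at distance zero. The fees need not be symmetric or satisfy any inequality.

Pedrosa, Quesquén and Schouery [19] gave the first approximation algorithm in this area. It has factor $O(\log n)$ and applies to *Uniform CaRS* (UCaRS), which departs from CaRS in three ways. All fees equal one number $g$, a car may be rented many times, and a city may be visited many times. They justified the last change by proving that the Hamiltonian version of UCaRS has no approximation unless P = NP. They also asked what happens when the fee is a distance between the pickup and return cities.

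### 1.1 Our contribution and summary of techniques

Our first result determines the approximability of metric CaRS, with none of these three changes, up to an absolute constant. For every fixed $r$, there is a polynomial-time $O(r)$-approximation (Theorem 9), and a factor $r/2-1$ is NP-hard when $r\ge4$ (Theorem 2). To our knowledge, no guarantee was known for this problem with two or more cars. The running time is $2^{O(r\log r)}$ times a polynomial. Unless P = NP, this dependence on $r$ cannot be made polynomial, and symmetry cannot be dropped even for three cars (Theorem 3).

The difficulty is that we do not know where each car is driven, and trying all pickups takes time $n^{\Theta(r)}$. We locate the legs one at a time, using a linear program (LP) that tries to cover all cities from the legs located so far. If its value is small, we round it. Otherwise, its dual assigns prices to the cities, and most of the total price lies on legs that are still unknown. This leaves $O(r)$ candidate locations for one of them.

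Our second result concerns a uniform fee with repeated rentals. We show that the obstacle found in [19] disappears as soon as a second visit is allowed. In polynomial time, for any number of cars, we find a route that visits each city at most twice and costs $O(\min\{r,\log n\})$ times the best Hamiltonian route (Theorem 14). Neither order of growth can be improved unless P = NP (Theorem 2).

As in [19], we first cover the cities with $q$ trees. Joining the trees by cheapest edges may send many edges through one city. Joining them along a Hamiltonian cycle may require about $n$ fees. We prove that any route can be turned into a fractional tour with no larger degrees and with total weight $O(q)$ on edges between trees. This controls the visits and the fees together.

Finally, we answer the question of [19] about distance fees. With unlimited rentals and visits, two cars with a common metric fee are as hard as the Group Steiner Problem (G-ST), up to a constant factor. So the $O(\log n)$ guarantee does not extend, under the hypothesis of Theorem 4. A recent algorithm of Belgi and Nutov [2] supplies a nearly matching upper bound.

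### 1.2 Related works

Most work on CaRS concerns heuristics and integer programming; see [9] and the references in [19]. Pedrosa and Quesquén [18] extended the uniform-fee approach to other connectivity problems.

When every vehicle has its own metric and a known depot, one obtains the heterogeneous multi-depot TSP. Yadlapalli et al. [22] approximate the two-vehicle case by threshold rounding, and Lemma 5 follows their idea. Using dual values as prices of cities is familiar from cost allocation. Belgi and Nutov [2, Lemma 4] also use the fact that a cheap solution collects little of such a price. In contrast with Theorem 3(b), a fixed number of paths in a *single* asymmetric metric admits a constant-factor approximation [4].

Friggstad and Mousavi [7] studied TSP with degree bounds, and Lee, Kwak and An [15] reduced the additive violation to the optimal value $2$. This covers the case $g=0$ of our second result. Lemma 12 is their guarantee in a form relative to the LP, and we do not claim it as new. Hasanvand [14] earlier combined low-degree trees with parity corrections to find closed walks in unweighted graphs. We also use the strong components of Benczúr and Karger [3] and patching in the style of Gilmore and Gomory [23].

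For G-ST with $N$ vertices and $k$ groups, Hajiaghayi and Yun [12] recently obtained a factor $O(\log N\log k)$. Belgi and Nutov [2] improved it to $O(\log^2k)$, and obtained the same factor for the asymmetric Group TSP.

### 1.3 Paper organization

Section 2 contains the lower bounds. Section 3 gives the algorithm for CaRS, and Section 4 gives the algorithm with two visits. Section 5 lists the remaining questions.

## 2 Inapproximability

The *metric of a partition* of $V$ is $0$ between cities of the same class and $1$ otherwise.

► **Lemma 1.** *Let $\Pi_1,\dots,\Pi_r$ be partitions of $V$, and let $\tau$ be the least number of their classes that cover $V$. Let $d_i$ be the metric of $\Pi_i$, and let all fees be $1$. Any route of cost $z$ yields a cover by at most $z$ classes. Also, CaRS has a solution of cost at most $\tau+\min\{r,\tau\}$.*

**Proof.** A leg with car $i$ and driving cost $t$ meets at most $t+1$ classes of $\Pi_i$. This proves the first claim.

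For the second, take a minimum cover and assign each city to one of its classes containing it. List the cities class by class, keeping the classes of each car together. The leg of a car starts at its first listed city and ends at the first city of the next car, cyclically. If the car has $\tau_i\ge1$ classes in the cover, this leg costs at most $\tau_i+1$. ◀

► **Theorem 2.** *Suppose that a polynomial-time algorithm, on instances with a uniform fee, finds a route of cost at most $\alpha$ times the optimum of CaRS. The route may repeat cities and cars. Then P = NP in each of these cases:*

*(a) $r\ge4$ is fixed and $\alpha=r/2-1$;*

*(b) $r$ is part of the input and $\alpha=(1/2-\varepsilon)\ln n$ for a fixed $\varepsilon>0$.*

**Proof.** (a) Vertex cover in $r$-uniform $r$-partite hypergraphs, with the parts given, is NP-hard to approximate within $r/2-1+1/(2r)-\varepsilon$ [11]. Take $N$ disjoint copies of such a hypergraph. Let the cities be the hyperedges, and let $\Pi_i$ group them by their vertex in part $i$. Covers by classes are exactly vertex covers.

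If one copy has optimum $\tau_0\ge1$, Lemma 1 gives a cover of all copies of size at most $\alpha(N\tau_0+r)$. The best copy is then covered within a factor $\alpha(1+r/N)$. For a large constant $N$, this is below the hardness threshold.

(b) Given a Set Cover instance $S_1,\dots,S_r$ on $V$, let $\Pi_i$ consist of $S_i$ and singletons. A singleton can be replaced by any set containing it, so $\tau$ is the Set Cover optimum. Lemma 1 gives a $2\alpha$-approximation for Set Cover, which is NP-hard [5]. ◀

The next theorem shows why our algorithm for CaRS needs few cars and symmetric costs.

► **Theorem 3.** *With all fees equal to zero, it is NP-hard to decide whether CaRS has a solution of cost zero in each of these cases:*

*(a) the driving costs are metric and $r$ is part of the input;*

*(b) $r=3$, and the driving costs satisfy the triangle inequality but may be asymmetric.*

*Hence neither case has a polynomial-time approximation with any finite factor, unless P = NP.*

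**Proof.** Consider a 3-SAT formula on $x_1,\dots,x_m$ in which no clause contains opposite literals.

(a) Create a city for each clause and two cities $p_\lambda,q_\lambda$ for each literal $\lambda$. The class of $\lambda$ consists of $p_\lambda$, $q_\lambda$ and the clauses containing $\lambda$. Each variable has a car whose partition consists of the classes of its two literals and singletons. There are also $m$ transfer cars, whose only non-singleton class consists of all cities $p_\lambda,q_\lambda$.

Given a satisfying assignment, take the true literals $\lambda$ in turn. Drive the car of the variable from $p_\lambda$ to $q_\lambda$ through the unvisited clauses containing $\lambda$. Then drive a new transfer car through $p_{\bar\lambda},q_{\bar\lambda}$ to the next pickup. This is a solution of cost zero.

Conversely, in a solution of cost zero, each clause lies on a leg that stays inside the class of one of its literals. Each variable has at most one leg, so these literals are consistent.

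(b) Replace $x_t$ by copies $x_t^1,x_t^2,x_t^3$, using copy $i$ in position $i$ of every clause. Add clauses expressing $x_t^1\Rightarrow x_t^2\Rightarrow x_t^3\Rightarrow x_t^1$. Now a clause has at most one variable with each superscript. The cities are the clauses and three stations $o_1,o_2,o_3$, with $o_4=o_1$.

For car $i$, give rank $0$ to $o_i$, rank $m+1$ to $o_{i+1}$, and rank $t$ to each clause containing a literal of $x_t^i$. Other cities have no rank. Write $u\preceq_i v$ if $u=v$, if $u$ has a smaller rank than $v$, or if both contain the same literal with superscript $i$. Put $d_i(u,v)=0$ when $u\preceq_i v$, and $d_i(u,v)=1$ otherwise. The relation is transitive, so $d_i$ satisfies the triangle inequality.

Given a satisfying assignment, assign each clause to the superscript of one of its true literals. Car $i$ then travels at no cost from $o_i$ to $o_{i+1}$ through its clauses, in order of rank.

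Conversely, the cities on a zero-cost leg of car $i$ are ranked and pairwise comparable. So the literals with superscript $i$ in its clauses are consistent. Making them true, for each of the three cars, satisfies the formula. ◀

We now turn to fees given by a distance, with no limit on rentals or visits.

► **Theorem 4.** *Consider the problem of finding a cheapest route when cities and cars may be repeated.*

*(a) For every fixed $\varepsilon>0$, there is no polynomial-time $O(\log^{2-\varepsilon}n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$. This holds for two cars with the same metric fee, even if the route is only compared with the best Hamiltonian route.*

*(b) For arbitrary fees and any number of cars, the algorithm of [2] yields a polynomial-time $O(\log^2n)$-approximation.*

**Proof.** (a) In G-ST, one seeks a cheapest subtree that meets each of the groups $S_1,\dots,S_k$. A root, if present, counts as a group. Under the stated hypothesis, there is no $O(\log^{2-\varepsilon}k)$-approximation, even when the graph is a tree with $k^{O(1)}$ vertices [13].

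Let $M$ be the total weight of this tree. Create cities $(v,t,0)$ and $(v,t,1)$ for each $t$ and each $v\in S_t$, and say that they have *type* $t$. Let $D$ be the tree distance between first coordinates. Let $d_1$ be $0$ within a type and $M$ between types, and put $d_2=f_1=f_2=D$.

Suppose that a subtree of cost $B$ contains $v_t\in S_t$ for every $t$. Order the vertices $v_t$ cyclically, with total distance at most $2B$. For each $t$ in this order, drive car 1 from $(v_t,t,0)$ through all cities of type $t$ to $(v_t,t,1)$, at no cost. Then drive car 2 to the next pickup. This Hamiltonian route costs at most $4B$.

Conversely, take any route of cost $z$. If $z\ge M$, the whole tree is a G-ST solution of cost at most $z$. Otherwise, every leg of car 1 stays within one type. Replace each such leg by a jump between its ends, whose $D$-length is the fee it paid. The resulting closed sequence has $D$-length at most $z$ and still contains every type. It gives a G-ST solution of cost at most $z$. Since $\log n=O(\log k)$, the claim follows.

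(b) Corollary 9 of [2] gives an $O(\log^2k)$-approximation for the shortest closed walk in a digraph that contains a given root and meets $k$ given groups. Create a node for each city, and a node $(i,u,v)$ for being at $v$ with car $i$ picked up at $u$. Add these arcs:

- $u\to(i,u,v)$ of cost $d_i(u,v)$, for $v\ne u$;
- $(i,u,v)\to(i,u,w)$ of cost $d_i(v,w)$, for $w\ne v$;
- $(i,u,v)\to v$ of cost $f_i(u,v)$.

The group of $v$ consists of $v$ and all nodes $(i,u,v)$. Routes correspond, with equal cost, to closed walks that meet all $n$ groups and contain a city node. Try each city as the root. ◀

## 3 An LP-guided branching algorithm

In this section, we fix a sequence of cars $i_1,\dots,i_s$ with $s\le n$, and write $D_j=d_{i_j}$ and $F_j=f_{i_j}$. The sequence may repeat cars. Consider a cheapest Hamiltonian route with this sequence. Denote its legs by $P_1,\dots,P_s$, its pickups by $u_1,\dots,u_s$, its cost by $\mathrm{OPT}$, and its driving cost by $L=\sum_jD_j(P_j)$.

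### 3.1 A covering formulation

Let $A$ be a non-empty set of leg indices, and suppose that each $j\in A$ has been given a city $a_j$, called its *anchor*. The following program covers all cities fractionally by trees grown from the anchors. Here $\delta(U)$ is the set of edges with exactly one end in $U$.

$$
\begin{aligned}
\text{minimize}\quad&\sum_{j\in A}\sum_eD_j(e)\,x^j_e\\
\text{subject to}\quad&x^j(\delta(U))\ge y^j_v&&\forall j\in A,\ v\in U\subseteq V\setminus\{a_j\},\\
&\sum_{j\in A}y^j_v\ge1&&\forall v\in V,\\
&x,y\ge0.
\end{aligned}\tag{P}
$$

The cut constraints for $j$ and $v$ say that the capacities $x^j$ support a flow of value $y^j_v$ from $a_j$ to $v$. Written with flow variables, (P) has polynomial size. Denote its optimal value by $Z$. The next two lemmas do not use the triangle inequality.

► **Lemma 5.** *One can find in polynomial time trees $T_j\ni a_j$, for $j\in A$, that cover $V$ and satisfy $\sum_jD_j(T_j)\le2rZ$.*

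**Proof.** Take an optimal solution $(x,y)$. For each car $i$ that occurs in $A$, let $A_i=\{j\in A:i_j=i\}$ and $R_i=\{a_j:j\in A_i\}$. Let $V_i$ be the set of cities with $\sum_{j\in A_i}y^j_v\ge1/r$. The sets $V_i$ cover $V$.

The vector $X=r\sum_{j\in A_i}x^j$ satisfies $X(\delta(U))\ge1$ whenever $U$ meets $V_i$ and avoids $R_i$. After contracting $R_i$ to a root, $X$ is therefore feasible for the cut relaxation of the Steiner tree problem that connects $V_i$ to the root. The algorithm of Goemans and Williamson [10] finds a tree of cost at most twice the cost of $X$.

Undoing the contraction gives a forest with one anchor of $R_i$ in each component. Give each component to one leg of $A_i$ with that anchor, and give trivial trees to the remaining legs. Summing over the cars proves the bound. ◀

► **Lemma 6.** *One can find in polynomial time prices $\pi:V\to\mathbb{Q}_{\ge0}$ with $\pi(V)=Z$, such that $\pi(V(H))\le D_j(H)$ for every $j\in A$ and every connected multigraph $H$ containing $a_j$.*

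**Proof.** Take an optimal dual solution of the flow formulation, and let $\pi_v$ be the multiplier of the constraint $\sum_jy^j_v\ge1$. All other constraints are homogeneous, so $\pi(V)=Z$.

By dual feasibility, any non-negative point that satisfies the homogeneous constraints has cost at least $\sum_v\pi_v\sum_jy^j_v$. Apply this with $x^j$ and $y^j$ equal to the incidence vectors of $E(H)$ and $V(H)$, and with the variables of all other legs equal to zero. ◀

### 3.2 Building the route

The algorithm has three phases. It guesses the lengths of the legs, searches for anchors with a small value of (P), and then chooses the pickups.

#### Guessing phase

We need numbers $\ell_1,\dots,\ell_s$, with sum $\ell$, such that

$$D_j(P_j)\le\ell_j\ \text{ for all } j,\qquad\text{and}\qquad\ell\le3L.\tag{1}$$

Let $\Delta$ be the largest driving cost of an edge in the optimal route. It has at most $rn^2$ possible values, and $\Delta\le L\le n\Delta$. Thus some $\lambda=2^t\Delta$ with $0\le t\le\lceil\log_2n\rceil$ satisfies $L\le\lambda\le2L$.

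Rounding each $D_j(P_j)$ up to one of $0,\lambda/s,\dots,\lambda$ increases the sum by at most $\lambda$, and so gives (1). We run the other phases for every $\Delta$, every $t$, and each of the $(s+1)^s$ resulting vectors.

#### Anchoring phase

Call an anchor $a_j$ *good* if $D_j(a_j,u_j)\le2\ell_j$. Let $B_j(v)=\{w\in V:D_j(v,w)\le\ell_j\}$. We run the recursive procedure of Figure 1, starting from $A=\emptyset$.

> 1. If $A=\emptyset$, put $\pi_v=1$ for every city and go to step 3.
> 2. Solve (P). If $Z\le6\ell$, report the current anchors and return. Otherwise, compute $\pi$ by Lemma 6.
> 3. For each leg $j\notin A$:
>    - Call a city $v$ *heavy* if $\pi(B_j(v))\ge\pi(V)/(2s)$.
>    - Find a maximal set $N_j$ of heavy cities whose balls $B_j$ are pairwise disjoint.
>    - For each $a\in N_j$, recurse on $A\cup\{j\}$ with $a_j=a$.

■ **Figure 1** The search for anchors.

► **Lemma 7.** *The procedure makes $2^{O(s\log s)}$ calls. If (1) holds, some reported set consists only of good anchors.*

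**Proof.** In step 3 we have $\pi(V)>0$, so disjointness gives $|N_j|\le2s$. A call therefore has at most $2s^2$ children, and the depth is at most $s$.

Assume (1), and consider a call whose anchors are all good and which does not report. We show that it has a child whose anchors are all good.

For $j\in A$, apply Lemma 6 to $P_j$ together with the connection from $a_j$ to $u_j$. This gives $\pi(V(P_j))\le3\ell_j$. If $A\ne\emptyset$, then $\pi(V)=Z>6\ell$, so the anchored legs contain less than half of the total price. The same is trivially true if $A=\emptyset$. Since the legs cover $V$, there is a leg $j\notin A$ with

$$\pi(V(P_j))\ge\pi(V)/(2s).$$

We have $V(P_j)\subseteq B_j(u_j)$, so $u_j$ is heavy. By the maximality of $N_j$, the ball $B_j(u_j)$ meets $B_j(a)$ for some $a\in N_j$. Hence $D_j(a,u_j)\le2\ell_j$, and $a$ is a good anchor.

Starting from the first call and following such children, we must reach a call that reports. ◀

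#### Routing phase

For each reported set of anchors, we compute the trees of Lemma 5. We then find distinct cities $w_1,\dots,w_s$, with $w_{s+1}=w_1$, that minimize

$$\sum_{j=1}^s\bigl(D_j(w_j,w_{j+1})+F_j(w_j,w_{j+1})\bigr)+2\sum_{j\in A}D_j(w_j,a_j).\tag{2}$$

This can be done by colour coding [1]. There is an explicitly constructible family of $2^{O(s)}\log n$ colourings of $V$ with $s$ colours, such that any $s$ cities receive distinct colours in one of them. For each colouring and each $w_1$, use a dynamic program whose state is the last city chosen and the set of colours used. The size of that set tells us which leg comes next. The total time is $2^{O(s)}$ times a polynomial.

► **Lemma 8.** *Every reported set of anchors yields a Hamiltonian route with cars $i_1,\dots,i_s$. If (1) holds and the anchors are good, it costs at most $\mathrm{OPT}+(72r+12)L$.*

**Proof.** Assign each city outside $\{w_1,\dots,w_s\}$ to one leg $j\in A$ whose tree contains it.

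For $j\notin A$, leg $j$ goes directly from $w_j$ to $w_{j+1}$. For $j\in A$, go from $w_j$ to $a_j$, around the doubled tree $T_j$, back to $w_j$, and on to $w_{j+1}$. Shortcut this walk, keeping its two ends and one occurrence of each city assigned to $j$. The resulting legs form a Hamiltonian route.

The shortcuts preserve the ends of every leg, so they do not change the fees. Hence the route costs at most (2) plus $2\sum_jD_j(T_j)$. The second term is at most $4rZ\le24r\ell$.

The optimal pickups $u_1,\dots,u_s$ are distinct, because their route is Hamiltonian. If the anchors are good, these pickups give (2) a value of at most $\mathrm{OPT}+4\ell$. The claim follows from $\ell\le3L$. ◀

► **Theorem 9.** *CaRS with metric driving costs and arbitrary non-negative fees has a deterministic $(72r+13)$-approximation that runs in time $2^{O(r\log r)}$ times a polynomial in the input size.*

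**Proof.** There are $2^{O(r\log r)}$ sequences of distinct cars. Run the three phases for each sequence of length at most $n$, and return the cheapest route found. For the sequence of an optimal solution and a guess satisfying (1), Lemmas 7 and 8 give the bound, since $L\le\mathrm{OPT}$. ◀

If the trip must start at a given city, it suffices to fix $w_1$.

## 4 Two visits suffice for a uniform fee

We now let all fees equal $g$, allow repeated rentals, and place no bound on $r$. Each city has a visit bound $b_v\in\{1,\dots,n\}$, so that $b_v=1$ for all $v$ is the Hamiltonian case. In this section, $\mathrm{OPT}$ is the cost of a cheapest route that respects these bounds, and $L$ is its driving cost.

### 4.1 Covering phase

Following [19], a *cover* $\mathcal C$ is a family of pairs $(i,T)$, where $i$ is a car and $T$ is a tree, such that the trees contain all cities. Its cost is $\operatorname{cost}(\mathcal C)=\sum_{(i,T)\in\mathcal C}(d_i(T)+g)$. A logarithmic bound for this phase appears in [19]; we give a short deterministic derivation.

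► **Lemma 10.** *A cover of cost at most $2\min\{r,1+\ln n\}\cdot\mathrm{OPT}$ can be found in polynomial time.*

**Proof.** We build two covers and keep the cheaper one.

The first is greedy. Let $U$ be the set of uncovered cities, and shortcut every optimal leg to its cities in $U$. By averaging, one of the resulting paths has some number $k\ge1$ of cities and costs, with its fee, at most $k\cdot\mathrm{OPT}/|U|$. Run Garg's 2-approximation [8] for the cheapest tree with $k$ vertices on $U$, for every car and every $k$. The best outcome costs at most $2\,\mathrm{OPT}/|U|$ per city. Adding it and repeating gives total cost at most $2(1+\ln n)\mathrm{OPT}$.

For the second, add a vertex $a$ at cost $g$ from every city, for every car. Consider (P) with one index per car and all anchors at $a$. Joining $a$ to the pickup of every optimal leg shows that $Z\le\mathrm{OPT}$. Apply Lemma 5 and delete $a$. Each remaining tree has lost an edge of cost $g$, so these trees form a cover of cost at most $2r\cdot\mathrm{OPT}$. ◀

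Assign each city to one tree that contains it. This partitions $V$ into $q\le|\mathcal C|$ non-empty *clusters*, each with a car and a tree. An edge is *internal* if its ends are in the same cluster, and *external* otherwise.

### 4.2 Connection phase

Give internal edges cost $c(e)=0$ and external edges cost $c(e)=g+\min_id_i(e)$. Consider the program

$$
\begin{aligned}
\text{minimize}\quad&c(x)=\sum_ec(e)\,x_e\\
\text{subject to}\quad&x(\delta(U))\ge2&&\forall\,\emptyset\ne U\subsetneq V,\\
&x(\delta(v))\le2b_v&&\forall v\in V,\\
&x\ge0.
\end{aligned}\tag{Q}
$$

It can be solved in polynomial time by minimum-cut separation. The optimal route is feasible for (Q), but it may have many more external edges than legs. The next lemma removes most of them without increasing any degree.

► **Lemma 11.** *The optimal value of (Q) is at most $L+3(q-1)g$.*

**Proof.** Let $W$ be the multigraph of the optimal route. Contract the clusters and delete the loops, obtaining a multigraph on $q$ nodes.

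Start with all $q$ nodes in one *part*. While the subgraph induced by some part has a cut with at most three edges, split the part along that cut. Suppose that we finish with $p$ parts. At most $3(p-1)$ edges join different parts, and we call them *weak*.

A part with $t\ge2$ nodes induces a 4-edge-connected multigraph. It contains a spanning 4-edge-connected subgraph with at most $4(t-1)$ edges [17]. Choose one in each such part and call its edges *selected*. There are at most $4(q-p)$ selected edges.

Add one new vertex, called a *hub*, for each cluster, and let $h(v)$ be the hub of the cluster of $v$. Build a weighted multigraph by treating each edge $uv$ of $W$ separately:

- If $uv$ is internal or weak, keep it with weight $1$.
- If $uv$ is selected, replace it by the path $h(u),u,v,h(v)$, with weight $1/2$ on each edge.
- Otherwise, replace it by the edges $uh(u)$ and $vh(v)$, each with weight $1$.

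The weighted degree of every city equals its degree in $W$. We claim that every cut that separates two cities has weight at least $2$.

Suppose first that the cut separates two hubs of the same part. Then at least four selected edges $uv$ have $h(u)$ and $h(v)$ on opposite sides. The path of each contributes at least $1/2$.

Otherwise, $h(u)$ and $h(v)$ are on the same side for every replaced edge $uv$. If the cut separates $u$ from $v$, it then contains exactly one of $uh(u)$ and $vh(v)$. Under each of the three rules, an edge of $W$ whose ends are separated thus contributes weight $1$. There are at least two such edges, since $W$ is connected and Eulerian. This proves the claim.

We now remove the hubs. Multiplying the weights by four gives a multigraph with even degrees. By Lovász's theorem [16], the edges at any vertex of such a multigraph can be split off in pairs while preserving the edge-connectivity between every two other vertices. Here a pair $uh,hv$ is replaced by $uv$. Do this at each hub, discard the loops, and divide by four.

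The resulting vector is feasible for (Q). All neighbours of a hub lie in one cluster, so the new edges are internal. The external edges are edges of $W$, each with weight at most one, and their total weight is at most

$$3(p-1)+\tfrac12\cdot4(q-p)\le3(q-1).$$

Their driving costs add up to at most $L$, which proves the lemma. ◀

The next lemma is the bounded-degree guarantee of Lee, Kwak and An [15]. We include a proof because we need it relative to a fractional solution.

► **Lemma 12.** *Given a feasible solution $x$ of (Q), one can find in polynomial time a connected Eulerian multigraph $M$ on $V$ with $\deg_M(v)\le2b_v+2$ for all $v$ and $c(M)\le\frac32c(x)$.*

**Proof.** Replace each edge $e$ by two opposite arcs of capacity $x_e/2$, and choose a root. Every non-empty set avoiding the root has entering capacity at least one. By Edmonds' description of the arborescence polyhedron [20, Chapter 52], the capacities dominate a convex combination of spanning arborescences.

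In this combination, $v$ has in-degree at most $1$ and out-degree at most $b_v$. Forgetting directions gives a point of the spanning tree polytope with cost at most $c(x)$ and degrees at most $b_v+1$. The algorithm of Singh and Lau [21] exceeds integer degree bounds by at most one, at no more than the fractional cost. It gives a spanning tree $T$ with $c(T)\le c(x)$ and $\deg_T(v)\le b_v+2$.

Let $\beta_v=2b_v+2-\deg_T(v)$. Then $\beta_v\ge b_v$, and $\beta(V)$ is even. Attach to each city $v$ a triangle $v,v',v''$ with edges of cost zero, and put $\beta_{v'}=\beta_{v''}=\beta_v$.

A perfect $\beta$-matching is a multiset of edges with degree $\beta_u$ at every vertex $u$. A cheapest one can be found in polynomial time. Their convex hull is described by $z\ge0$, the degree equations, and $z(\delta(U))\ge1$ for all $U$ with $\beta(U)$ odd [6; 20, Chapter 31].

Put $z=x/2$ on the original edges. With $t_v=\frac12\bigl(\beta_v-\frac12x(\delta(v))\bigr)\ge0$, put $z_{vv'}=z_{vv''}=t_v$ and $z_{v'v''}=\beta_v-t_v$. The degree equations hold. A cut that separates some $v'$ from $v''$ has weight at least $\beta_v\ge1$. For any other set $U$ with $\beta(U)$ odd, $\beta(U\cap V)$ is also odd. Then $U\cap V$ is a non-empty proper subset of $V$, so $z(\delta(U))\ge1$.

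Thus a cheapest perfect $\beta$-matching costs at most $c(x)/2$. It uses $vv'$ and $vv''$ equally often. Its original edges therefore form a multigraph $J$ in which $\deg_J(v)$ is at most $\beta_v$ and has the same parity as $\beta_v$. Take $M=T+J$. ◀

### 4.3 Routing phase

Internal edges were free in (Q), so those of $M$ may be very long. We replace them by edges that follow the trees of the cover.

► **Lemma 13.** *From a connected Eulerian multigraph $M$ on $V$, one can construct in polynomial time a route that visits each city $v$ at most $\deg_M(v)/2$ times and costs at most*

$$2c(M)+g+4\sum_{(i,T)\in\mathcal C}d_i(T).$$

**Proof.** Process the clusters one at a time. Suppose that a cluster has car $i$, tree $T$, and $t\ge1$ internal edges. List their ends $z_1,\dots,z_{2t}$, with multiplicity, in depth-first order of $T$. By the triangle inequality,

$$\sum_{k=1}^{2t-1}d_i(z_k,z_{k+1})\le2d_i(T).$$

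Replace these edges by $z_1z_2,z_3z_4,\dots,z_{2t-1}z_{2t}$, allowing loops. The degrees do not change. Every component of the new multigraph contains some $z_k$, because the old one was connected.

For $k=1,\dots,t-1$, check whether $z_{2k}$ and $z_{2k+1}$ lie in different components. If so, let $pz_{2k}$ and $z_{2k+1}p'$ be the edges holding these two ends, and replace them by $pz_{2k+1}$ and $z_{2k}p'$. A multigraph with even degrees has no bridge, so this merges the two components. It preserves the degrees and adds at most $2d_i(z_{2k},z_{2k+1})$ to the driving cost.

At the end, the multigraph is connected again, and the internal edges of this cluster cost at most $4d_i(T)$.

After all clusters are processed, delete the loops and take an Euler tour. Make each external edge a leg, driven with its cheapest car. Each maximal run of internal edges stays in one cluster, and becomes a leg with the car of that cluster. With $m$ external edges, there are at most $\max\{1,2m\}$ legs. The fees and the external driving costs thus add up to at most $2c(M)+g$. ◀

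> 1. Compute a cover $\mathcal C$ by Lemma 10 and form the clusters.
> 2. Solve (Q) and round its solution to $M$ by Lemma 12.
> 3. Return the route obtained from $M$ by Lemma 13.

■ **Figure 2** The algorithm for a uniform fee.

► **Theorem 14.** *Suppose that the driving costs are metric, the fee is uniform, and cars may be rented repeatedly. A deterministic polynomial-time algorithm finds a route that visits each city $v$ at most $b_v+1$ times and costs at most*

$$\bigl(3+18\min\{r,1+\ln n\}\bigr)\cdot\mathrm{OPT}.$$

*In particular, it finds a route with at most two visits per city whose cost is $O(\min\{r,\log n\})$ times that of the best Hamiltonian route.*

**Proof.** Run the algorithm of Figure 2. Lemmas 12 and 13 give the bound on visits. By Lemmas 11 and 12, we have $2c(M)\le3L+9(q-1)g$. Hence the route costs at most

$$3L+9qg+4\sum_{(i,T)\in\mathcal C}d_i(T)\le3\,\mathrm{OPT}+9\operatorname{cost}(\mathcal C).$$

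Lemma 10 completes the proof. ◀

The best Hamiltonian route costs no more than the optimum of CaRS, so Theorem 2 applies to this guarantee. By [19, Theorem 1], the second visit cannot be avoided unless P = NP.

## 5 Concluding remarks

We have not optimized the constants, and the best coefficient of $r$ for metric CaRS remains open. Theorem 3 also leaves open the case of two cars with asymmetric costs.

The argument of Section 4 uses the uniform fee in an essential way: Lemma 11 bounds the total weight of the external edges, but says nothing about which cars they use. We do not know whether two visits still suffice for a logarithmic factor when each car has its own fixed fee.

## References

1. N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.
2. A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. Preprint, arXiv:2612.31745, 2026.
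3. A. A. Benczúr and D. R. Karger. Approximating s-t minimum cuts in $\tilde O(n^2)$ time. In *STOC*, 1996.
4. M. Christalla and V. Traub. Approximation algorithms for asymmetric multi-path TSP. Preprint, arXiv:2611.26188, 2026.
5. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.
6. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B, 1965.
7. Z. Friggstad and R. Mousavi. Bi-criteria approximation algorithms for bounded-degree subset TSP. In *ISAAC*, 2022.
8. N. Garg. Saving an epsilon: a 2-approximation for the k-MST problem in graphs. In *STOC*, 2005.
9. M. C. Goldbarg, P. H. Asconavieta, and E. F. G. Goldbarg. Memetic algorithm for the traveling car renter problem: an experimental investigation. *Memetic Computing*, 4(2), 2012.
10. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2), 1995.
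11. V. Guruswami, S. Sachdeva, and R. Saket. Inapproximability of minimum vertex cover on k-uniform k-partite hypergraphs. *SIAM Journal on Discrete Mathematics*, 29(1), 2015.
12. M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. Preprint, arXiv:2612.22610, 2026.
13. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.
14. M. Hasanvand. Spanning trees and spanning closed walks with small degrees. *Discrete Mathematics*, 345, 2022.
15. J. Lee, J. Kwak, and H.-C. An. Improved algorithms for bounded-degree (subset) traveling salesman problems. Preprint, arXiv:2606.31907, 2026.
16. L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 28, 1976.
17. H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph. *Algorithmica*, 7, 1992.
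18. L. L. C. Pedrosa and G. Y. O. Quesquén. Approximating routing and connectivity problems with multiple distances. In *LATIN*, 2020.
19. L. L. C. Pedrosa, G. Y. O. Quesquén, and R. C. S. Schouery. An asymptotically optimal approximation algorithm for the travelling car renter problem. In *ATMOS*, OASIcs 75, 14:1–14:15, 2019.
20. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
21. M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM*, 62(1), 2015.
22. S. Yadlapalli, S. Rathinam, and S. Darbha. 3-approximation algorithm for a two depot, heterogeneous traveling salesman problem. *Optimization Letters*, 6, 2012.
23. P. C. Gilmore and R. E. Gomory. Sequencing a one state-variable machine: a solvable case of the traveling salesman problem. *Operations Research*, 12(5), 1964.
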